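# Facility Location Problem with Walk-In Aleatory Agents

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Facility Location Problem with Aleatory Agents (FLPAA) of Auricchio and Zhang, $n_r$ agents report their positions, and the remaining capacity is used by $n_u$ i.i.d. samples of a distribution $\mu$. With two facilities, their model lets the designer route the aleatory agents and enforces the capacities only in expectation. We ask what happens when nobody routes these agents: they arrive one at a time, and each takes the nearest facility that still has room. We consider $m$ facilities of capacity $c$ serving exactly $mc$ agents, and compare the expected cost with that of an optimal assignment made in hindsight. We prove three results.

(i) For any fixed facilities in a Euclidean space and any $\mu$ with finite first moment, walk-in agents lose a factor $O(m)$. The constant depends neither on the capacity nor on the dimension. The previous bound for random arrivals was $mc$.

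(ii) On the line, if $n_r\le c$, a deterministic truthful mechanism that queries $n_u$ quantiles of $\mu$ has strong approximation ratio $O(m)$.

(iii) This order is optimal. As $c\to\infty$, no mechanism beats $2m-3$, or $2m-1$ when $n_r=o(c)$, even if it knows $\mu$ and is not truthful.

**Keywords.** Facility Location Problem, Mechanism Design, Online Matching, Serial Dictatorship

## 1 Introduction

The Facility Location Problem asks where to open facilities so that their users travel as little as possible. Since the work of Procaccia and Tennenholtz [PT13], it has been a standard test case for mechanism design without money. The users' positions are private, the mechanism must make honest reporting optimal, and its cost is compared with the optimum.

Auricchio and Zhang [AZ24] observed that many users of a facility never report anything, because they only appear after it has opened. In their FLPAA, these *aleatory agents* are i.i.d. samples of a distribution $\mu$, and they fill the capacity that the reporting agents leave free.

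With one facility, an aleatory agent has no decision to make. With several, someone must decide where each agent goes. The two-facility model of [AZ24] settles this through a threshold: samples below a certain quantile of $\mu$ go to the left facility, and the others go to the right one. This rule may send an agent away from a closer facility that has room, and it respects the capacities only on average.

Think of a town that builds $m$ identical car parks along a road. Some residents take part in the consultation and receive a reserved space. Everybody else drives to the closest car park that is not full. A small excess of demand fills one car park early, its later customers fill the next one, and so on, with the distances possibly doubling at each step. This leads to our question.

> *How much efficiency is lost when the aleatory agents choose their own facility?*

**Our Contribution and Technique Overview.** We consider $m$ facilities of hard capacity $c$ and exactly $mc$ agents. The benchmark is a planner who places the facilities knowing the reports and $\mu$, and then assigns all agents optimally after seeing every arrival. Throughout the paper, $C$ denotes an absolute constant whose value may change from line to line.

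1. For any fixed facilities in $\mathbb R^d$ with spare capacities $1\le c_1\le\dots\le c_m$, filled by i.i.d. agents, walking in costs at most
$$C\sum_{j=2}^m\sqrt{c_j/c_2}$$
times the expected optimal assignment (Theorem 4). For equal capacities this is at most $Cm$.
2. On the line, for $n_r\le c$, we extend the Pseudo Optimal Mechanism of [AZ24] from two facilities to $m$. It is truthful, and with walk-in agents its strong approximation ratio (SAR) is at most $Cm$ (Theorems 2 and 5). The condition $n_r\le c$ is the one under which the original mechanism is defined.
3. For large $c$, no choice of locations avoids a linear loss (Theorem 6).

| Setting (equal capacities) | Lower bound as $c\to\infty$ | Upper bound for all $c$ |
|---|---|---|
| Fixed facilities in $\mathbb R^d$, $n_r=0$ | $2m-1$ | $Cm$ (previously $mc$) |
| Truthful location on the line, $n_r=o(c)$, $n_r\le c$ | $2m-1$ | $Cm$ |
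| Truthful location on the line, $n_r\le c$ | $2m-3$ | $Cm$ |

*Table 1: Worst-case loss with i.i.d. walk-in agents.*

The proof has three ingredients. First, the random process has exactly the expected cost of a fluid process with Gamma-distributed capacities. Second, in Euclidean space, the expected *squared* travel distance essentially does not increase when a displaced agent displaces someone else. Third, a bounded test function built from this quantity limits how early all the facilities in a ball can fill up.

**Related Works.** Truthful location of capacitated facilities, with the assignment made by the mechanism, is studied in [ACL+20, AWZ24]. First-come-first-served access appears in [ACLP20, ACZ24]. There, all agents report, capacity is scarce, and the objective is welfare.

Once the facilities are fixed, our agents execute the greedy algorithm for online metric matching, also known as serial dictatorship. Under adversarial arrivals its ratio is $2^m-1$ already for unit capacities on the line [KP93]. Under random-order arrivals, and hence i.i.d. ones, the ratio is at most the number of agents [CFF+16, GK19], which here is $mc$. A nearly linear lower bound for random order in general metrics appears in [CHH+26]. Better guarantees are known when capacities are multiplied by a constant [CFF+16] or requests are uniformly distributed [BFP23, YY26]. For arbitrary $\mu$ and no extra capacity, we found no bound for greedy in the literature that is both polynomial in $m$ and independent of $c$.

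A dispatcher who may overrule the agents can be constant-competitive under i.i.d. arrivals, on the line [GGPW19] and in general metrics [FK26]. The linear loss is therefore caused by the agents' freedom of choice.

We borrow several tools. Our fluid process is the simultaneous eating procedure of Bogomolnaia and Moulin [BM01], which is the large-market limit of random serial dictatorship [CK10]. The exponential clocks of Theorem 1 are a classical device for urn processes [AK68, Dav90]. Coupling the requests with samples of the facility distribution follows [GGPW19]. The geometric spacing in our lower bound comes from [KP93, CFF+16, GK19].

## 2 Setting Statement

There are $m\ge2$ facilities, each with $c$ seats, and $mc=n_r+n_u$ agents. The $n_r$ *deterministic agents* are at $\vec x\in\mathbb R^{n_r}$. The $n_u$ *aleatory agents* $X_1,\dots,X_{n_u}$ are i.i.d. with law $\mu$.

A solution consists of positions $\vec y\in\mathbb R^m$ and a reservation map $\gamma:[n_r]\to[m]$ that respects the capacities. It leaves facility $j$ with spare capacity $c_j=c-|\gamma^{-1}(j)|$. The aleatory agents then arrive in order, and each takes a seat at a nearest facility that is still *open*, meaning not full. We write $\mathrm{WALK}(\vec y,\vec c;\mu)$ for their expected total distance.

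**Problem 1.** Given $\vec x$ and $\mu$, choose $(\vec y,\gamma)$ so as to minimize the ex-ante social cost
$$\mathcal{ESC}(\vec x;\vec y,\gamma,\mu)=\sum_{i=1}^{n_r}|x_i-y_{\gamma(i)}|+\mathrm{WALK}(\vec y,\vec c;\mu).$$

For a signed measure $\zeta$ of total mass zero, let $\|\zeta\|=\sup\int f\,d\zeta$, where $f$ ranges over the 1-Lipschitz functions. This is a norm. By Kantorovich–Rubinstein duality, $\|\nu-\nu'\|$ is the least cost of transporting $\nu$ to $\nu'$. Put $\chi=\sum_i\delta_{x_i}$ and $\hat\mu=\sum_i\delta_{X_i}$. Our benchmarks are
$$\mathrm{OFF}(\vec y,\vec c;\mu)=\mathbb E\Big\|\hat\mu-\sum_jc_j\delta_{y_j}\Big\|,\qquad \mathcal{ESC}_{opt}(\vec x;\mu)=\inf_{\vec y}\mathbb E\Big\|\chi+\hat\mu-c\sum_j\delta_{y_j}\Big\|.$$

The benchmark has to respect the hard capacities. For example, take $m=2$, $n_r=0$ and $\mu=\frac12(\delta_0+\delta_1)$. Capacities that hold only in expectation allow cost $0$, whereas hard capacities force a cost of order $\sqrt c$.

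**Basic Assumptions.** All measures have finite first moment, and atoms are allowed. Ties are broken by a fixed measurable rule that depends on the agent's position and on the set of open facilities. The definitions of WALK and OFF make sense in $\mathbb R^d$ with the Euclidean distance, for any spare capacities with $\sum_jc_j=n_u$. Theorems 1, 3 and 4 hold in that generality. Statements about mechanisms concern the line.

### 2.1 Computing the Cost of the Walk-In Agents

It is convenient to let $s\in(0,1]$ denote the fraction of time that is *left*.

**Definition 1.** A *fluid process* consists of positions $y_1,\dots,y_m$, closing times $s_j\in[0,1]$ with $\min_js_j=0$, and a measurable map $(s,a)\mapsto T_sa$. Facility $j$ is open at $s$ if $s>s_j$, and $T_sa$ is the position of an open facility nearest to $a$. We set
$$h_s(a)=|T_sa-a|,\qquad\kappa(a)=\int_0^1h_s(a)\,ds .$$
A finite measure $\nu$, called the *demand*, has *cost* $\int\kappa\,d\nu$ and *load* $P\nu=\int_0^1(T_s)_\#\nu\,ds$.

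The functions $h_s$ and $\kappa$ are 1-Lipschitz, and $h_s$ is non-increasing in $s$. From the definitions,
$$s\,h_s(a)\le\kappa(a),\qquad\|P\nu-\nu\|\le\int\kappa\,d\nu.\tag{1}$$

**Theorem 1.** *Let all $c_j\ge1$. Let $\Lambda_j\sim\mathrm{Gamma}(c_j,1)$ be independent, and put $\Lambda=\sum_j\Lambda_j$. There is a random fluid process on $\vec y$ in which the demand $\Lambda\mu$ has load $\sum_j\Lambda_j\delta_{y_j}$ and expected cost exactly $\mathrm{WALK}(\vec y,\vec c;\mu)$.*

### 2.2 The Mechanism Design Aspects

A mechanism $M$ maps the reports, together with its information on $\mu$, to a pair $(\vec y,\gamma)$. It is *truthful* if no deterministic agent can obtain a closer reserved seat by misreporting. As in [AZ24], its strong approximation ratio is
$$\mathrm{SAR}(M)=\sup_\mu\sup_{\vec x}\frac{\mathcal{ESC}_M(\vec x;\mu)}{\mathcal{ESC}_{opt}(\vec x;\mu)},$$
where $\mathcal{ESC}_M$ is the cost of its output and $0/0=1$.

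**Mechanism 1** ($m$-POM). Let $n_r\le c$. Query the quantiles $f_k=F_\mu^{[-1]}\big(\frac{2k-1}{2n_u}\big)$ for $k\in[n_u]$, and let $\vec z$ be the increasing rearrangement of $(\vec x,\vec f)$. Place facility $j$ at $z_{(j-1)c+\lceil c/2\rceil}$. Reserve for each deterministic agent a seat at the facility nearest to its report.

For $m=2$, this is the Pseudo Optimal Mechanism of [AZ24]. Each position is a phantom rule in the sense of Moulin [Mou80].

**Theorem 2.** *For $n_r\le c$, the $m$-POM is well defined and truthful.*

## 3 Bounding the Loss Caused by Walk-In Agents

We treat the fluid process first, then random arrivals at fixed facilities, and finally the location problem. Complete proofs of all theorems are in the appendices.

### 3.1 Fluid Case

**Theorem 3.** *Consider a fluid process in $\mathbb R^d$ with $m\ge2$ facilities and demand $\nu$. Let $\omega=\sum_jw_j\delta_{y_j}$ have the same mass as $\nu$, where $0<w_1\le\dots\le w_m$. Put $D=\|\nu-\omega\|+\|P\nu-\omega\|$. Then*
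$$\kappa(y_1)\le\frac{CD}{w_1},\qquad\kappa(y_j)\le\frac{CD}{\sqrt{w_2w_j}}\quad(j\ge2),\qquad\int\kappa\,d\nu\le CD\sum_{j=2}^m\sqrt{\frac{w_j}{w_2}}.$$

*Sketch of the Proof.* Let $\psi(a)=\int_0^1h_s(a)^2ds$. An agent located at $T_ua$ stays there while that facility is open, and can imitate $a$ afterwards. Hence
$$\int_0^1\psi(T_ua)\,du\le\iint_{s<u}|T_sa-T_ua|^2\,ds\,du=\psi(a)-\Big|\int_0^1(T_sa-a)\,ds\Big|^2 .$$
Along a chain of displacements, $\psi$ therefore does not increase on average, and any drift uses it up. Such a chain spreads no faster than a diffusion.

If all the facilities in a ball close early, many chains must reach its centre from outside. Quantifying this gives $\kappa(y_j)\le C(D/w_j+\sqrt{BD/w_j})$, where $B=\max_i\kappa(y_i)$. We then solve for $B$. A separate argument removes the dependence on $w_1$. ∎

**Remark 1.** Take $\nu$ to be a finite set of agents and $\omega=P\nu$. Theorem 3 then shows that the probabilistic serial rule [BM01] is an $O(m)$-approximation for assigning $mc$ agents to $m$ facilities of capacity $c$ in Euclidean space.

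### 3.2 Fixed Facilities Case

**Theorem 4.** *Let $m\ge2$ and $y_1,\dots,y_m\in\mathbb R^d$. Let $1\le c_1\le\dots\le c_m$ be integers, and let $n_u=\sum_jc_j$ agents arrive i.i.d. from $\mu$. Then*
$$\mathrm{WALK}(\vec y,\vec c;\mu)\le C\Big(\sum_{j=2}^m\sqrt{c_j/c_2}\Big)\,\mathrm{OFF}(\vec y,\vec c;\mu).$$

*Sketch of the Proof.* We apply Theorem 3 to the process of Theorem 1, with weights proportional to $\vec c$. The fluctuations of the Gamma capacities are no more expensive, up to a constant, than the sampling fluctuations that the optimal assignment also has to pay for. This gives $\mathbb E D\le C\cdot\mathrm{OFF}$. ∎

The smallest capacity does not appear in the bound. We need this below, because the reservations may leave one facility almost full.

### 3.3 Truthful Location Case

**Theorem 5.** *On the line, for all $m\ge2$, $c\ge1$ and $n_r\le c$, the $m$-POM has $\mathrm{SAR}\le Cm$.*

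*Sketch of the Proof.* With optimal routing, the output of the mechanism would be within a constant factor of $\mathcal{ESC}_{opt}$. All facilities but one keep at least $c/2$ spare seats, so Theorem 4 applies with a factor $O(m)$. ∎

Moving the facilities cannot prevent the cascade of displacements.

**Theorem 6.** *Fix $m\ge2$ and let $n_r=n_r(c)\le c$. For each $c$, let $M_c$ be any mechanism on the line. It may know $\mu$ and need not be truthful. Then*
$$\liminf_{c\to\infty}\mathrm{SAR}(M_c)\ge\begin{cases}2m-1&\text{if }n_r=o(c),\\2m-3&\text{in general.}\end{cases}$$

*Sketch of the Proof.* Put about $c$ agents at $0$ and at each of $m-1$ points close to $2,4,8,\dots$. Then move $\Delta c$ agents from $0$ to $1$. The optimum is at most about $\Delta c$, so for small $\Delta$ the facilities must stay near these points. The moved agents fill the facility near $2$ early. At each later step, the number of displaced agents halves and their distance doubles. Each of the $m-1$ steps thus costs about $2\Delta c$. ∎

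**Remark 2.** Theorem 4 must depend on the ratios between the capacities. Keep the facilities at the points above, and multiply the $j$-th capacity and population by $K^j$. For large $K$, almost the whole displaced mass is passed on at each step, and the same computation gives a ratio approaching $2^m-1$. Growing multiplicities of this kind also drive the lower bounds in [CFF+16, GK19].

## 4 Conclusion and Future Works

We removed the central routing from the multi-facility FLPAA and made its capacities hard. For $m$ facilities of equal capacity on the line and $n_r\le c$, the best ratio that holds for every capacity is $\Theta(m)$, and a truthful mechanism attains it. For fixed facilities, the same order holds in every Euclidean space.

Our constant $C$ is large, and we do not know whether $2m-1$ is the exact answer for fixed facilities of equal capacity. Our lower bound also holds without truthfulness, so a truthful mechanism might still come within a constant factor of the best *walk-in* solution. Truthful location with $n_r>c$ and walk-in agents is not addressed here.

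## References

- [ACL+20] H. Aziz, H. Chan, B. E. Lee, B. Li, T. Walsh. Facility location problem with capacity constraints: algorithmic and mechanism design perspectives. AAAI, 2020.
- [ACLP20] H. Aziz, H. Chan, B. E. Lee, D. C. Parkes. The capacity constrained facility location problem. *Games Econ. Behav.*, 2020.
- [ACZ24] G. Auricchio, H. J. Clough, J. Zhang. Mechanism design for locating facilities with capacities with insufficient resources. arXiv:2407.18547.
- [AK68] K. B. Athreya, S. Karlin. Embedding of urn schemes into continuous time Markov branching processes and related limit theorems. *Ann. Math. Statist.*, 1968.
- [AWZ24] G. Auricchio, Z. Wang, J. Zhang. Facility location problems with capacity constraints: two facilities and beyond. arXiv:2404.13566.
- [AZ24] G. Auricchio, J. Zhang. Facility location problem with aleatory agents. arXiv:2409.18817.
- [BFP23] E. Balkanski, Y. Faenza, N. Périvier. The power of greedy for online minimum cost matching on the line. EC, 2023.
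- [BM01] A. Bogomolnaia, H. Moulin. A new solution to the random assignment problem. *J. Econ. Theory*, 2001.
- [CFF+16] I. Caragiannis, A. Filos-Ratsikas, S. K. S. Frederiksen, K. A. Hansen, Z. Tan. Truthful facility assignment with resource augmentation: an exact analysis of serial dictatorship. arXiv:1602.08023.
- [CHH+26] M. Charikar, A. Haqi, J. Hastings, Y. Huang, P. Ramakrishnan. Sublinear metric distortion for matching. arXiv:2611.05777.
- [CK10] Y.-K. Che, F. Kojima. Asymptotic equivalence of probabilistic serial and random priority mechanisms. *Econometrica*, 2010.
- [Dav90] B. Davis. Reinforced random walk. *Probab. Theory Related Fields*, 1990.
- [FK26] C. Fan, M. Kang. Constant competitive ratios for stochastic online metric matching. arXiv:2611.40856.
- [GGPW19] A. Gupta, G. Guruganesh, B. Peng, D. Wajc. Stochastic online metric matching. ICALP, 2019.
- [GK19] M. Gairing, M. Klimm. Greedy metric minimum online matchings with random arrivals. *Oper. Res. Lett.*, 2019.
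- [KP93] B. Kalyanasundaram, K. Pruhs. Online weighted matching. *J. Algorithms*, 1993.
- [LT91] M. Ledoux, M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.
- [Mou80] H. Moulin. On strategy-proofness and single peakedness. *Public Choice*, 1980.
- [PT13] A. D. Procaccia, M. Tennenholtz. Approximate mechanism design without money. *ACM Trans. Econ. Comput.*, 2013.
- [YY26] M. Yang, S. H. Yu. Optimal analysis of Greedy for stochastic online Euclidean matching: flat torus to the rescue. arXiv:2609.23947.

## A Missing Proofs

### A.1 Proofs of Theorems 1 and 2

*Proof of Theorem 1.* For a set $O$ of open facilities, let $p_j(O)$ be the probability that an aleatory agent chooses $j$. Take independent mean-one exponential variables $\xi_{j,k}$ for $k\le c_j$, and put $\Lambda_j=\sum_k\xi_{j,k}$.

Give each facility a clock that runs at speed $p_j(O)$ while the open set is $O$. Declare the $k$-th seat of facility $j$ taken when its clock reaches $\xi_{j,1}+\dots+\xi_{j,k}$.

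By memorylessness, conditionally on the past, the next seat is taken after an exponential time of mean one, and it belongs to $j$ with probability $p_j(O)$. The successive open sets $O_1,\dots,O_{n_u}$ therefore have the same law as in the walk-in process. The speeds add up to one, so the process ends at time $\Lambda$. Writing $O(t)$ for the open set at time $t$, we get
$$\mathrm{WALK}=\mathbb E\sum_{i=1}^{n_u}\int\operatorname{dist}(a,O_i)\,d\mu(a)=\mathbb E\int_0^\Lambda\!\!\int\operatorname{dist}(a,O(t))\,d\mu(a)\,dt .$$
Moreover, $\int_0^\Lambda p_j(O(t))\,dt=\Lambda_j$. The substitution $s=1-t/\Lambda$ gives the required fluid process. ∎

*Proof of Theorem 2.* Since $n_r\le c$, the reservations overload no facility. Fix all reports except that of agent $i$. Each $y_j$ is an order statistic, so it is the projection of $i$'s report onto a closed interval that does not depend on that report. Reporting $x_i$ thus minimizes $|x_i-y_j|$ for all $j$ at once, and it secures a seat at the nearest facility. ∎

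### A.2 Proof of Theorem 3

Fix a fluid process and a number $B>0$ with $B\ge\max_j\kappa(y_j)$. The first lemma is the inequality from the sketch, adapted to an agent who is not exactly at a facility.

**Lemma 1.** *Let $\sigma\in(0,1]$, $\theta>0$ and $v\in\mathbb R^d$. Define*
$$\psi(p)=\int_\sigma^1h_s(p)^2\,ds,\qquad Q(p)=|p-v|^2+\frac{\psi(p)}\theta .$$
*For every facility position $z$ and every point $a$, with $\ell=|a-z|$,*
$$\int_\sigma^1Q(T_ua)\,du\le(1-\sigma+4\theta)\,Q(z)+\frac{16B\ell}\theta+6|z-v|\,\ell+14\ell^2 .$$

*Proof.* Let $e_s=T_sa-a$, so that $|e_s|\le h_s(z)+\ell$. Put $\tau=\min\{1,\max\{\sigma,B/\ell\}\}$, with $\tau=1$ if $\ell=0$. Then $(\tau-\sigma)\ell\le B$. If $\tau<1$, then $\tau\ge B/\ell$. By (1), it follows that
$$|e_s|\le2\ell\quad\text{for }\tau<s\le1,\qquad\int_\tau^1(B/s)^2\,ds\le B\ell.\tag{2}$$

Set $b=\int_\sigma^\tau e_s\,ds$ and $S=\int_\sigma^\tau|e_s|^2ds$. Using $\kappa(z)\le B$, we have
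$$|b|\le2B,\qquad S\le\psi(z)+3B\ell,\qquad|b|^2\le S\le2\psi(z)+2\ell^2.\tag{3}$$

**Step 1: the term $\psi$.** If $s\ge u$, the facility at $T_ua$ is open at $s$, so $h_s(T_ua)=0$. If $s<u$, then $h_s(T_ua)\le\min\{|e_s-e_u|,B/s\}$.

We split the region $\sigma<s<u<1$ into three parts. The part with $s>\tau$ contributes at most $B\ell$, by (2). For the other two,
$$\iint_{\sigma<s<u<\tau}|e_s-e_u|^2=(\tau-\sigma)S-|b|^2,$$
$$\iint_{\sigma<s<\tau<u<1}|e_s-e_u|^2\le(1-\tau)S+4\ell|b|+4\ell^2(\tau-\sigma)\le(1-\tau)S+12B\ell .$$
Adding the three parts and using (3), we obtain
$$\int_\sigma^1\psi(T_ua)\,du\le(1-\sigma)\psi(z)-|b|^2+16B\ell.\tag{4}$$

**Step 2: the quadratic term.** Let $L=|z-v|$. Expanding $|(a-v)+e_u|^2$ and using (2) gives
$$\int_\sigma^1|T_ua-v|^2du\le(1-\sigma)(L+\ell)^2+2(L+\ell)(|b|+2\ell)+S+4\ell^2 .$$
We have $2L|b|\le\theta L^2+|b|^2/\theta$ and $2\ell|b|\le\ell^2+S$. With the last bound in (3), this yields
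$$\int_\sigma^1|T_ua-v|^2du\le(1-\sigma+\theta)L^2+\frac{|b|^2}\theta+4\psi(z)+6L\ell+14\ell^2.\tag{5}$$

Divide (4) by $\theta$ and add it to (5). The terms in $|b|^2$ cancel, and $\theta L^2+4\psi(z)\le4\theta Q(z)$. ∎

**Lemma 2.** *Let $\eta=P\nu$, and let $D>0$ satisfy $D\ge\|\nu-\eta\|$. Suppose that $\eta$ has mass at least $w>0$ within distance $r$ of a point $y$. Then*
$$\kappa(y)\le2r+C\Big(\frac Dw+\sqrt{\frac{BD}w}\Big).$$

*Proof.* Assume $y=0$. For $R>0$, let $\sigma(R)$ be the length of the interval $\{s\in(0,1]:h_s(0)\ge R\}$. Then $\kappa(0)=\int_0^\infty\sigma(R)\,dR$.

**Step 1: a test function.** Fix $R$ with $\sigma=\sigma(R)>0$, and fix parameters $t>0$ and $\rho\in(0,\infty]$. For $|v|\ge R$, let $Q_v$ be the function of Lemma 1 with centre $v$ and
$$\theta=\theta_v=\frac\sigma8+\frac t{|v|}\,\mathbb I_{\{|v|<2\rho/3\}}.$$
Define
$$\Phi(p)=\min\Big\{1,\ \inf_{|v|\ge R}\frac{4Q_v(p)}{|v|^2}\Big\}.$$

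If $4Q_v(p)/|v|^2<1$, then $|p-v|<|v|/2$, and so
$$R/2\le|v|/2<|p|<3|v|/2.\tag{6}$$
In particular, $\Phi(p)=1$ whenever $|p|\le R/2$.

If $u<\sigma$, the point $p=T_ua$ satisfies $|p|\ge R$ and $\psi(p)=0$. Choosing $v=p$ shows that
$$\Phi(T_ua)=0\quad\text{for all }u<\sigma\text{ and all }a.\tag{7}$$

**Step 2: one displacement.** We claim that, for every facility position $z$ and every $a$, with $\ell=|a-z|$,
$$\int_0^1\Phi(T_ua)\,du\le\Big(1-\frac\sigma2\Big)\Phi(z)+C\,\frac{\mathbb I_{\{|z|>R/2\}}}{|z|}\Big(\ell+t\,\mathbb I_{\{|z|<\rho\}}+\frac{B\ell}t\Big)+\frac{CB\ell}{\sigma\rho^2}.\tag{8}$$
The last term is absent if $\rho=\infty$.

By (7), the left side is at most $1-\sigma$. This proves (8) when $\Phi(z)=1$. If $\Phi(z)<1$, then $|z|>R/2$, so (8) also holds when $\ell\ge|z|$.

In the remaining case, take $v$ with $|v|\ge R$ and $q=4Q_v(z)/|v|^2<1$. Then $|z-v|<|v|/2$ and $\ell<|z|<3|v|/2$. Since $\Phi\le4Q_v/|v|^2$ everywhere, (7) and Lemma 1 give
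$$\int_0^1\Phi(T_ua)\,du\le\Big(1-\frac\sigma2\Big)q+\frac{4t}{|v|}\mathbb I_{\{|v|<2\rho/3\}}+\frac{64B\ell}{\theta_v|v|^2}+\frac{96\ell}{|v|}.$$
By (6), we have $1/|v|<3/(2|z|)$. There are two possibilities.

- If $|v|<2\rho/3$, then $|z|<\rho$ and $\theta_v|v|^2\ge t|v|$.
- Otherwise, $\theta_v|v|^2\ge\sigma\rho^2/18$.

Both give (8) with $q$ in place of $\Phi(z)$. Taking the infimum over $v$ proves the claim.

**Step 3: conservation of mass.** Let $\pi(dz,da)$ be an optimal coupling of $\eta$ and $\nu$, so that $\int\ell\,d\pi\le D$. Integrate (8) against $\pi$. Because $\eta=P\nu$, the left side becomes $\int\Phi\,d\eta$. Hence
$$\frac\sigma2\,\eta(|z|\le R/2)\le\frac\sigma2\int\Phi\,d\eta\le G(R)+\frac{CBD}{\sigma\rho^2},\tag{9}$$
where $G(R)$ is the integral of the middle term of (8). For fixed $t$ and $\rho$, Fubini's theorem gives
$$\int_0^\infty G(R)\,dR\le C\Big(D+t\,\eta(|z|<\rho)+\frac{BD}t\Big).\tag{10}$$

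**Step 4: summing over scales.** For $i\ge0$, let $N_i=2^iw$. Let $\rho_i$ be the least radius with $\eta(|z|\le\rho_i)\ge N_i$, and let $\rho_i=\infty$ if there is none. Then $\rho_0\le r$ and $\eta(|z|<\rho_{i+1})\le2N_i$.

For $2\rho_i<R<2\rho_{i+1}$, apply (9) with $\rho=\rho_{i+1}$ and $t=\sqrt{BD/N_i}$. Since $x\le A+A'/x$ implies $x\le A+\sqrt{A'}$ for $x>0$ and $A,A'\ge0$, we get
$$\sigma(R)\le\frac{2G(R)}{N_i}+\frac C{\rho_{i+1}}\sqrt{\frac{BD}{N_i}} .$$
This also holds when $\sigma(R)=0$. Integrating and using (10),
$$\int_{2\rho_i}^{2\rho_{i+1}}\sigma(R)\,dR\le C\Big(\frac D{N_i}+\sqrt{\frac{BD}{N_i}}\Big).$$
These bounds decrease geometrically in $i$. The range $R\le2\rho_0$ contributes at most $2r$. Summing completes the proof. ∎

*Proof of Theorem 3.* We may replace $D$ by any larger number and pass to the limit, so assume $D>0$. Let $\eta=P\nu$ and $B=\max_j\kappa(y_j)$. If $B=0$, the first two claims are trivial, so assume $B>0$ while proving them.

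Apply Markov's inequality to an optimal coupling of $\omega$ and $\eta$. It shows that $\eta$ has mass at least $w_j/2$ within distance $2D/w_j$ of $y_j$. Lemma 2 then gives
$$\kappa(y_j)\le C\big(D/w_j+\sqrt{BD/w_j}\big)\quad\text{for every }j.$$
Solving for $B$ and substituting back, we obtain the following statement, valid for every fluid process.

> $(*)$ If $J$ is a set of facilities with $w_j\ge w$ for all $j\in J$, and $B\le3\max_{j\in J}\kappa(y_j)$, then $B\le CD/w$ and $\kappa(y_j)\le CD/\sqrt{w\,w_j}$ for all $j\in J$.

Let $B'=\max_{j\ge2}\kappa(y_j)$ and $g=\min_{j\ge2}|y_1-y_j|$. Since $h_s(y_1)=0$ for $s>s_1$, we have
$$\kappa(y_1)\le s_1g+B'.\tag{11}$$

**Case 1: $s_1g\le2B'$.** Then $B\le3B'$. The first two claims follow from $(*)$ with $J=\{2,\dots,m\}$ and $w=w_2$.

**Case 2: $s_1g>2B'$.** Here $s_1>0$ and $g>0$. By (1),
$$h_s(y_j)<g/2\quad\text{for all }s>s_1\text{ and }j\ge2.\tag{12}$$
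Write $\nu=\sum_j\nu_j$, where $\nu_j$ has mass $w_j$ and $\sum_j\int|a-y_j|\,d\nu_j\le D$.

Suppose that $T_sa=y_1$, which forces $s>s_1$. For $j\ge2$, (12) gives $|a-y_1|\le|a-y_j|+g/2$. Together with $g\le|a-y_1|+|a-y_j|$, this implies
$$|a-y_j|\ge g/4.\tag{13}$$
Consequently, $\eta(\{y_1\})\le(1-s_1)w_1+4D/g$. On the other hand, $(w_1-\eta(\{y_1\}))\,g\le\|\eta-\omega\|\le D$. So $s_1w_1g\le5D$, and (11) gives $w_1\kappa(y_1)\le8D$. This is the first claim.

Now delete facility 1. Let $T'_sa$ be a nearest remaining open facility, equal to $T_sa$ whenever $T_sa\ne y_1$. Since $s_1>0$, this is again a fluid process, and we call its load operator $P'$. By (12), the values $h_s(y_j)$ and $\kappa(y_j)$ are unchanged for $j\ge2$.

Put $\nu'=\nu-\nu_1$ and $\omega'=\omega-w_1\delta_{y_1}$. If $T_sa=y_1$ and $j\ge2$, then by (12) and (13), both $T_sa$ and $T_s'a$ lie within $|a-y_j|+g/2\le3|a-y_j|$ of $a$. Hence $\|P'\nu'-P\nu'\|\le6D$. By (1),
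$$\|P\nu_1-w_1\delta_{y_1}\|\le\int\kappa\,d\nu_1+D\le w_1\kappa(y_1)+2D\le10D .$$
Since
$$P'\nu'-\omega'=(P'\nu'-P\nu')+(\eta-\omega)-(P\nu_1-w_1\delta_{y_1}),$$
we get $\|\nu'-\omega'\|+\|P'\nu'-\omega'\|\le18D$. Apply $(*)$ to the new process, with $J$ the set of all its facilities and $w=w_2$. This proves the second claim.

The third claim follows from the first two, because $\int\kappa\,d\nu\le D+\sum_jw_j\kappa(y_j)$. ∎

### A.3 Proofs of Theorems 4 and 5

Let $\bar\omega=\frac1{n_u}\sum_jc_j\delta_{y_j}$ and $\zeta_j=\delta_{y_j}-\bar\omega$. Note that $\sum_jc_j\zeta_j=0$. Let $\vec K$ be multinomial with $n_u$ trials and probabilities $c_j/n_u$, and let $\Lambda_j$ be as in Theorem 1. Define
$$\mathcal G=\mathbb E\Big\|\sum_j\Lambda_j\zeta_j\Big\|,\qquad\mathcal M=\mathbb E\Big\|\sum_jK_j\zeta_j\Big\| .$$

**Lemma 3.** $\mathcal G\le C\mathcal M$.

*Proof on the line.* The proof for $\mathbb R^d$ is in Appendix B. On the line, $\|\zeta\|=\int|\zeta((-\infty,x])|\,dx$, so it suffices to compare the two expectations at each $x$.

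Suppose that $k$ seats lie in $(-\infty,x]$. Both integrands vanish if $k\in\{0,n_u\}$. Otherwise, put $p=k/n_u$ and $V=n_up(1-p)\ge\frac12$.

The Gamma integrand is $|(1-p)\Gamma-p\Gamma'|$, where $\Gamma$ and $\Gamma'$ are independent with shapes $k$ and $n_u-k$. Its second moment is $V$, so its mean is at most $\sqrt V$.

The multinomial integrand is $|Z|$, where $Z=\mathrm{Bin}(n_u,p)-k$. We have $\mathbb EZ^2=V$ and $\mathbb EZ^4\le3V^2+V\le5V^2$. Hölder's inequality gives
$$\mathbb E|Z|\ge\frac{(\mathbb EZ^2)^{3/2}}{(\mathbb EZ^4)^{1/2}}\ge\sqrt{V/5}.$$
Thus $\mathcal G\le\sqrt5\,\mathcal M$. ∎

*Proof of Theorem 4.* By Jensen's inequality, $n_u\|\mu-\bar\omega\|\le\mathrm{OFF}$. Draw i.i.d. pairs $(X_i,Y_i)$ from an optimal coupling of $\mu$ and $\bar\omega$. Then
$$\mathcal M=\mathbb E\Big\|\sum_i\delta_{Y_i}-n_u\bar\omega\Big\|\le\mathbb E\sum_i|X_i-Y_i|+\mathrm{OFF}\le2\,\mathrm{OFF}.$$

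Apply Theorem 3 to each realization of the process in Theorem 1, with $\nu=\Lambda\mu$ and $\omega=\Lambda\bar\omega$. The ratios $w_j/w_2=c_j/c_2$ are deterministic. By Lemma 3,
$$\mathbb ED=n_u\|\mu-\bar\omega\|+\mathcal G\le C\cdot\mathrm{OFF}.$$
Taking expectations in Theorem 3 completes the proof. ∎

*Proof of Theorem 5.* Let $A=\mathcal{ESC}_{opt}(\vec x;\mu)$. Jensen's inequality and the triangle inequality give
$$\inf_{\vec y}\Big\|\chi+n_u\mu-c\sum_j\delta_{y_j}\Big\|\le A,\qquad\mathbb E\|\hat\mu-n_u\mu\|\le2A .$$

On the line, the monotone transport is optimal, and a median minimizes the cost of each block. This has two consequences.

- The measure $\varphi=\sum_k\delta_{f_k}$ is closest to $n_u\mu$ among all sums of $n_u$ unit masses. Since $\hat\mu$ is such a sum, $\|\varphi-n_u\mu\|\le2A$.
- The output $\vec y$ of the mechanism minimizes $\|\chi+\varphi-c\sum_j\delta_{y_j}\|$. This quantity is therefore at most $3A$.

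Each deterministic agent is served by its nearest facility, so together they pay at most $3A$. Removing these agents and their reserved seats gives $\|\varphi-\sum_jc_j\delta_{y_j}\|\le6A$. Hence
$$\mathrm{OFF}(\vec y,\vec c;\mu)\le2A+2A+6A=10A .$$

Discard any facility with no spare seat. If only one facility remains, then $\mathrm{WALK}=\mathrm{OFF}$. Otherwise, since $n_r\le c$, the second smallest spare capacity is at least $c/2$. The sum in Theorem 4 is then at most $\sqrt2\,m$. In both cases, the total cost is at most $CmA$. ∎

### A.4 Proof of Theorem 6

Let $k=m$ for the first bound and $k=m-1$ for the second. We prove the bound $2k-1$, which is trivial if $k=1$. Assume $k\ge2$.

**Step 1: the instance.** Fix $\alpha\in(\frac32,2)$ and a small $\Delta>0$. Put $p_0=0$ and $p_j=\alpha^j$ for $1\le j<k$. If $k=m-1$, put also $p_{m-1}=c^{1/4}$. Place all deterministic agents at $p_{m-1}$, and define $\mu$ by
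$$\chi+n_u\mu=c\sum_{j=0}^{m-1}\delta_{p_j}+c\Delta(\delta_1-\delta_0).$$
This is a probability measure because $n_r\le c$. Placing the facilities at the points $p_j$ gives
$$\mathcal{ESC}_{opt}\le c\Delta+\mathbb E\|\hat\mu-n_u\mu\|\le c\Delta+O(c^{3/4}).$$

**Step 2: the facilities cannot move far.** It suffices to consider outputs of cost at most $2mc\Delta$, since the others have ratio at least $2m-o(1)$. Number the facilities $0,\dots,m-1$ from left to right. By Jensen's inequality, $\|\chi+n_u\mu-c\sum_j\delta_{y_j}\|\le2mc\Delta$. Hence
$$\sum_j|y_j-p_j|\le\varepsilon:=(2m+1)\Delta .$$

We have $\alpha-1<1<\alpha^2-1$. So for $\Delta$ small and $c$ large, the following preferences are strict.

- An agent at $p_j$ prefers facility $j$ to all others.
- For $0\le j<k$, an agent at $\alpha^j$ prefers facility $0$ to every facility of index greater than $j$, with one exception: if $j+1<k$, it prefers facility $j+1$ to facility $0$.

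Call facilities $0,\dots,k-1$ the *chain*. If $k=m$, the reservations take $o(c)$ seats. If $k=m-1$, an agent at $c^{1/4}$ pays $\Omega(c^{1/4})$ to use the chain, and the total expected cost is $O(c)$. Such agents therefore take $o(c)$ seats in the chain with probability tending to one.

**Step 3: the cascade.** Let time $t\in[0,1]$ be the fraction of aleatory agents who have arrived. By the law of large numbers, with probability tending to one, the following holds uniformly in $t$ and up to errors $o(c)$. By time $t$, there have been $(1-\Delta)ct$ arrivals at $0$, $\Delta ct$ arrivals at $1$, and $ct$ arrivals at each $p_j$ with $1\le j<k$. We omit the errors below.

At time $1-s$, the chain has at least $kcs$ free seats. Each of the facilities $1,\dots,k-1$ has at most $cs$ of them, since it receives its own agents while it is open. So facility $0$ stays open until time $1-o(1)$.

Facility 1 receives the agents at $1$ and at $p_1$. It fills at time $1-s_1$, where $s_1=\Delta/(1+\Delta)$.

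Suppose that facilities $1,\dots,j$ have filled in this order, the last at time $1-s_j$, and that $j+1<k$. The later facilities of the chain have so far received only their own agents, so each has $cs_j$ free seats. From now on, facility $j+1$ receives exactly the agents at $p_j$ and $p_{j+1}$. It is the next to fill, and it does so at time $1-s_j/2$. By induction,
$$s_j=\frac{2^{1-j}\Delta}{1+\Delta}\qquad(1\le j<k).$$

**Step 4: the cost.** Each agent at $1$ travels at least $\alpha-1-\varepsilon$. The $cs_j$ agents who arrive at $p_j$ after time $1-s_j$ find facilities $1,\dots,j$ full, so each travels at least $(\alpha-1)\alpha^j-\varepsilon$. The ratio is therefore asymptotically at least
$$\alpha-1-\varepsilon+\sum_{j=1}^{k-1}\frac{2^{1-j}}{1+\Delta}\big((\alpha-1)\alpha^j-\varepsilon\big).$$
Letting $\Delta\to0$ and then $\alpha\to2$ gives $1+2(k-1)=2k-1$. ∎

All the preferences used are strict. The proof is therefore unchanged if each atom of $\mu$ is spread over an interval of length $1/c$, so the bound also holds for absolutely continuous $\mu$, as assumed in [AZ24].

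## B Extension to Higher Dimensions

Lemma 3 is the only step in the proof of Theorem 4 where we used the line. We now prove it in general, using the following comparison principle [LT91, Lemma 4.6].

> Let $(U_i)$ and $(V_i)$ be finite sequences of independent symmetric real random variables. Suppose that, for some $K\ge1$, we have $\mathbb P(|U_i|>x)\le K\,\mathbb P(|V_i|>x)$ for all $i$ and all $x>0$. Then $\mathbb E\|\sum_iU_iv_i\|\le K\,\mathbb E\|\sum_iV_iv_i\|$ for any vectors $v_i$ in a normed space.

*Proof of Lemma 3 in $\mathbb R^d$.* Merging coincident facilities changes neither $\mathcal G$ nor $\mathcal M$, so assume that the $y_j$ are distinct. Let $\mathcal T$ be the length of a minimum spanning tree on them. We identify $w\in\mathbb R^m$ with $\sum_jw_j\delta_{y_j}$. For $w\ge0$, define
$$\mathcal N(w)=\mathbb E\Big\|\sum_j\sqrt{w_j}\,Z_j\zeta_j\Big\|,$$
where the $Z_j$ are independent standard Gaussians.

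**Step 1: $\mathcal T\le4\mathcal M$.** Join the facilities at distance at most $r$, and let $k(r)$ be the number of components. By Kruskal's algorithm, $\mathcal T=\int_0^\infty(k(r)-1)\,dr$.

Suppose that $k(r)\ge2$. For a component $A$, the variable $\sum_{j\in A}K_j$ is a non-degenerate binomial with integer mean $\sum_{j\in A}c_j$. Each of the two values adjacent to the mean has at least half the probability of the mean itself. So the variable differs from its mean with probability at least $\frac12$.

When it differs, any transport of $\vec K$ to $\vec c$ moves at least one unit into or out of $A$, over a distance greater than $r$. Each move involves two components. The expected mass moved farther than $r$ is thus at least $k(r)/4$. Integrating over $r$ proves the claim.

**Step 2: $\mathcal N(\vec c)\le C\mathcal M$.** Let $\mathcal M_k=\mathbb E\|\sum_{i\le k}(\delta_{Y_i}-\bar\omega)\|$, where the $Y_i$ are i.i.d. with law $\bar\omega$. This sequence is subadditive, and it is non-decreasing by Jensen's inequality. Hence $\mathcal M_k\le(1+k/n_u)\mathcal M$.

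Take $k$ to be Poisson with mean $n_u$. This gives
$$\mathbb E\Big\|\sum_j\sum_{i\le c_j}\Pi_{j,i}\,\zeta_j\Big\|\le2\mathcal M,$$
where the $\Pi_{j,i}$ are independent Poisson variables of mean one. Replacing each of them by a difference $\Pi-\Pi'$ of two independent copies at most doubles the bound.

For $x>0$, we have $\mathbb P(|\Pi-\Pi'|>x)\ge e^{-2}/(\lfloor x\rfloor+1)!$. This dominates the Gaussian tail up to an absolute constant, so the comparison principle proves the claim.

**Step 3: stability of $\mathcal N$.** We show that, if $w,w'\ge0$ have the same total mass, then
$$\mathcal N(w)\le\mathcal N(w')+\tfrac12\|w-w'\|+4\mathcal T.\tag{14}$$

Process the spanning tree from the leaves to the root. By moving less than 4 units along each edge, we turn $w-w'$ into a vector $x$ whose entries are multiples of 4. Then $\|x\|\le\|w-w'\|+4\mathcal T$.

By integrality, $x$ has an optimal transport in which every amount $f$ is a multiple of 4, so that $\sqrt f\le f/2$. Together, the two movements form a flow $(f_e)$ with divergence $w-w'$. Writing $|e|$ for the length of the arc $e$, we have
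$$\sum_e|e|\sqrt{f_e}\le2\mathcal T+\tfrac12\|x\|\le\tfrac12\|w-w'\|+4\mathcal T.$$

Decompose this flow into paths from $(w-w')_+$ to $(w-w')_-$, discarding cycles. Give each path an independent centred Gaussian whose variance is the mass of the path. Give each vertex $j$ another one, of variance $\min\{w_j,w_j'\}$.

Placing the variable of each path at its first vertex realizes the Gaussian sum for $w$. Placing it at its last vertex realizes the sum for $w'$. The difference of the two sums is $\sum_{e=(i,j)}Z_e(\delta_{y_i}-\delta_{y_j})$, where $Z_e$ is centred with variance at most $f_e$. Its expected norm is at most $\sum_e|e|\sqrt{f_e}$, which proves (14).

**Step 4: conclusion.** Let $\xi,\xi'$ be independent mean-one exponentials, and let $Z$ be an independent standard Gaussian. Then $\xi-\xi'$ and $\sqrt{2\xi}\,Z$ have the same characteristic function, namely $1/(1+t^2)$. Since $\sum_jc_j\zeta_j=0$, symmetrization gives
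$$\mathcal G\le\mathbb E\Big\|\sum_j\sum_{k\le c_j}(\xi_{j,k}-\xi'_{j,k})\zeta_j\Big\|=\sqrt2\;\mathbb E\,\mathcal N(\Lambda_1,\dots,\Lambda_m).$$

Apply (14) with $w=(\Lambda_1,\dots,\Lambda_m)$ and $w'=(\Lambda/n_u)\,\vec c$. We have $\mathbb E\|w-w'\|=\mathcal G$ and $\mathbb E\,\mathcal N(w')=\mathcal N(\vec c)\,\mathbb E\sqrt{\Lambda/n_u}\le\mathcal N(\vec c)$. Therefore
$$\mathcal G\le\sqrt2\,\Big(\mathcal N(\vec c)+\tfrac12\mathcal G+4\mathcal T\Big).$$
Since $\mathcal G$ is finite and $\sqrt2/2<1$, Steps 1 and 2 give $\mathcal G\le C\mathcal M$. ∎
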